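# Spatio-temporal Barycenters at High Sampling Rates: Freezing, Copying and Flickering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-DTW barycenters, including their spatio-temporal version built on unbalanced optimal transport, are meant to summarize several signals by one template. We ask which template is obtained when continuous signals are sampled more and more finely. We compute the limit of the barycenter problem for every continuous cost, number of inputs and temperature $\beta>0$. Its solutions are very different from mean trajectories. Almost every frame either lies where the inputs agree best or nearly copies a single input. Every input is partly copied, however small its weight, and the copying radius $\beta\log3$ is optimal. Moreover, the barycenters need not converge to any signal. For two parallel trajectories at distance $2a$, they converge to the middle trajectory if $a^2/\beta<\alpha_*$ and oscillate without limit if $a^2/\beta>\alpha_*$, where $\alpha_*\in(0.93,0.95)$ solves an explicit equation. Such oscillations occur on an open set of smooth inputs.

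## 1 Introduction

The sampling rate of a video or of a brain recording is a property of the device. A template computed from such data should therefore stabilize once the rate is high enough, as the frame-by-frame mean does. Janati, Cuturi and Gramfort (2022) introduced a template that also tolerates shifts in time, space and mass: the Fréchet mean for Soft-DTW with a debiased unbalanced transport cost between frames, called the STA barycenter. We study what becomes of it as the sampling rate grows.

Formally, let $\mathcal Y$ be a compact metric space of frames and $\Delta:\mathcal Y^2\to\mathbb R_+$ a continuous cost that vanishes on the diagonal. Let $x_1,\dots,x_N:[0,1]\to\mathcal Y$ be continuous signals, with positive weights $w_i$ summing to one. Write $\mathbf x_i^T=(x_i(k/T))_{k=1..T}$ and
$$F_T(\mathbf y)=\sum_{i=1}^N w_i\,\mathrm{sdtw}_\beta(\mathbf x_i^T,\mathbf y;\Delta),\qquad \mathbf y\in\mathcal Y^T .$$
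We call $(\mathbf y^T)_T$ a *barycenter sequence* if $F_T(\mathbf y^T)\le\min F_T+o(T)$. It *flickers* if no subsequence of the step functions $t\mapsto y^T_{\lceil tT\rceil}$ converges in measure.

**Related work.** Cuturi and Blondel (2017) introduced Soft-DTW barycenters and found them empirically smoother than DTW means. Janati et al. (2020, 2022) used Delannoy numbers to bound the response of the loss to a time shift between two given series. The closest observation to ours is due to Brill et al. (2019), who computed exact DTW means of short series and saw kinks caused by vertical offsets. Blondel et al. (2021) debiased Soft-DTW, and Cho and Jang (2026) showed that the resulting divergence can prefer a distorted signal to a single target. We know of no earlier description of the barycenter of several signals as $T\to\infty$.

Our tools have classical sources. Oscillating minimizers are described by the measures of Young (1969). Variational limits for lattice paths in a prescribed, slowly varying medium appear in Rolla and Teixeira (2008). Deriving Lipschitz bounds from a change of time is standard in the calculus of variations (Ambrosio et al., 1989).

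**Challenges and contributions.** Here the medium seen by the alignments is itself the unknown, and it may vary from one frame to the next. Let
$$U(y)=\sum_i w_i\min_s\Delta(x_i(s),y),\qquad U_*=\min U .$$
The minimizers of $U$ are the means of the best-matching tuples of input frames.

- We identify the limit of $\min F_T/T$ and a variational problem solved by all limits of barycenters (Theorem 4).
- *Freezing.* All but $o(T)$ frames either satisfy $U<U_*+3.1\beta$ or lie within cost $\beta\log3$ of an input trajectory. Asymptotically, at most a fraction $30e^{-r}$ of the frames have $U\ge U_*+\beta r$ (Theorem 6).
- *Copying.* Asymptotically, at least a fraction $\frac12-\frac1{e^r-1}$ of every input is reproduced within cost $\beta r$ (Theorem 7). Neither this constant nor those above depend on the cost, the weights or the inputs.
- *Flickering.* We find the exact threshold for a spatial shift (Theorem 8). We also obtain an open set of flickering pairs, and flickering STA barycenters (Theorem 9 and Corollary 10).

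**Structure.** Section 2 counts alignments against a still input. Section 3 derives the limit problem, and Section 4 describes its solutions. Section 5 gives examples and examines debiasing in time.

**Notation.** We set $h_i(s,y)=\Delta(x_i(s),y)/\beta$, $C=\max_{i,s,y}h_i(s,y)$ and $c=1+\sqrt2$. A *Young measure* is a probability $\nu=dt\,\nu_t(dy)$ on $[0,1]\times\mathcal Y$. A series $\mathbf y$ defines the Young measure $\nu^{\mathbf y}_t=\delta_{y_{\lceil tT\rceil}}$. Young measures form a weakly compact set. Step functions converge in measure exactly when their Young measures converge to one with $\nu_t$ a Dirac mass for almost every $t$.

## 2 Soft-DTW and weighted Delannoy numbers

### 2.1 Background

An alignment $A$ matches the frame $y_j$ (row $j$) with the input indices $a_j,\dots,b_j$ (columns), where
$$a_1=1,\qquad b_T=T,\qquad a_j\le b_j,\qquad a_j\in\{b_{j-1},b_{j-1}+1\}.$$
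We put $b_0=0$. An alignment has $|A|<2T$ cells, and the number of alignments is the Delannoy number $D_T\asymp c^{2T}/\sqrt T$. By definition,
$$F_T(\mathbf y)=-\beta\sum_iw_i\log Z_i(\mathbf y),\qquad Z_i(\mathbf y)=\sum_A\prod_{(k,j)\in A}e^{-h_i(k/T,\,y_j)} .$$

### 2.2 Weighted Delannoy numbers

Against a still input, all cells of row $j$ have the same weight $\kappa_j>0$. Mark the advance $b_j-b_{j-1}$ by a variable $z$. Then $m$ consecutive rows, not including the first, that advance by $n$ columns have total weight $W_n$, where
$$W(z)=\sum_nW_nz^n=\prod_{j=1}^m\frac{\kappa_j(1+z)}{1-\kappa_jz}.\tag{1}$$
Complete alignments have total weight $[z^{T-1}]\,W(z)/(1+z)$ with $m=T$. Both series have log-concave coefficients, since convolution preserves log-concavity. The next lemma is the univariate capacity bound of Brändén, Leake and Pak (2023), and we include its short proof.

**Lemma 1.** *Let $P(z)=\sum P_nz^n$ have positive log-concave coefficients and radius of convergence $z_*$. Then*
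$$P_n\le\inf_{0<z<z_*}z^{-n}P(z)\le e(n+1)P_n .$$

*Proof.* The first inequality and the case $n=0$ are clear. For $z_1=P_n/P_{n+1}$, log-concavity gives $P_kz_1^k\le P_nz_1^n$ for all $k$. At $z=z_1n/(n+1)$, summing over $k$ gives $z^{-n}P(z)\le(n+1)(1+1/n)^nP_n$. ∎

In particular, for every real $h$,
$$\frac1T\log\sum_Ae^{-h|A|}\longrightarrow\min_{0<z<e^h}\log\frac{1+z}{z(e^h-z)}=-2\log\zeta(h),\tag{2}$$
where $\zeta(h)=\sqrt{1+e^h}-1$ is the minimizer. Note that $\zeta(h)<1$ exactly when $h<\log3$. A single frame equal to the input creates a pole of (1) at $z=1$. When $h>\log3$, this one frame therefore changes the exponential growth rate, which is the origin of copying.

### 2.3 The local problem

For $u>0$ and $z=e^{-u}$, define
$$g_i(s,y,u)=\log\frac{1+z}{e^{h_i(s,y)}-z},\qquad q(h,z)=\frac z{1+z}+\frac z{e^h-z}.$$
Since $\partial_ug_i=-q(h_i,z)$, the function $g_i$ is convex and decreasing in $u$. For $h\ge0$ we have
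$$0\le g_i+h_i\le\log\coth\frac u2,\qquad q(h,z)\le\frac{2z}{1-z^2}\le\min\Big(\frac1u,\frac1{1-z}\Big),\qquad q(h,z)<\frac12\coth\frac h2.\tag{3}$$

For positions $s\in[0,1]^N$, speeds $v\in\mathbb R_+^N$ and a probability $\nu$ on $\mathcal Y$, let
$$\ell_i(s_i,v_i,\nu)=\inf_{u>0}\Big[uv_i+\int g_i(s_i,y,u)\,\nu(dy)\Big],\qquad L(s,v)=\max_\nu\sum_iw_i\,\ell_i(s_i,v_i,\nu).$$
For $z\in[0,1)^N$, let
$$G_z(s,y)=\sum_iw_i\log\frac{1+z_i}{e^{h_i(s_i,y)}-z_i}.$$

**Lemma 2.** *The functions $\ell_i$ and $L$ are continuous, and:*

*(a) $-C\le L(s,v)\le(1+\sum_iw_iv_i)\log c$, and $L(s,\lambda v)\ge L(s,v)+\min(0,\log\lambda)$ for $\lambda>0$.*

*(b) With the convention $0\log0=0$,*
$$L(s,v)=\min_{z\in[0,1)^N}\Big[\max_yG_z(s,y)-\sum_iw_iv_i\log z_i\Big].\tag{4}$$
*If $z$ and $\nu$ are optimal, then $\nu$ is carried by the maximizers of $G_z(s,\cdot)$ and $v_i=\int q(h_i,z_i)\,d\nu$.*

*(c) For an optimal $z$, $\max_yG_z\ge L-1$ and $w_i\log v_i\le-w_i\log(1-z_i)\le L+C$.*

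*Proof.* By monotonicity of $g_i$ and (3), restricting $u$ to $[1/n,n]$ increases $\ell_i$ by at most
$$v_i/n+\log\coth(n/2).\tag{5}$$
Thus $\ell_i$ is a locally uniform limit of continuous functions, and $L$ is continuous as well.

(a) The bounds follow from (3), taking $u=\log c$ for the upper one. Each $\ell_i$ is nondecreasing in $v_i$, which settles $\lambda\ge1$. For $\lambda<1$, the bound $q\le1/u$ gives $g_i(s,y,u)\ge g_i(s,y,\lambda u)+\log\lambda$, and we substitute this in the definition of $\ell_i$.

(b) If $v_i=0$, then $\ell_i=-\int h_i\,d\nu$, which corresponds to $z_i=0$. In the remaining variables the objective is convex in $u$, and continuous and affine in $\nu$. The minimax theorem gives (4) with an infimum. Taking $y=x_i(s_i)$ shows that
$$\max_yG_z\ge-w_i\log(1-z_i)-C,\tag{6}$$
so the infimum is attained. An optimal pair is then a saddle point, and the two assertions are its optimality conditions.

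(c) By (b) and (3), $0\le-v_i\log z_i\le1$ and $v_i\le1/(1-z_i)$. Hence $L-1\le\max_yG_z\le L$, and (6) concludes. ∎

## 3 Soft-DTW barycenters via a variational limit

A *warping* is the distribution function $\sigma_i$ of a probability on $[0,1]$, and $\dot\sigma_i$ denotes its almost everywhere derivative. Warpings may jump. They form a compact set for weak convergence, which implies convergence almost everywhere. For warpings $\sigma=(\sigma_1,\dots,\sigma_N)$ and a Young measure $\nu$, set
$$\mathcal E_i(\sigma_i,\nu)=\int_0^1\ell_i(\sigma_i(t),\dot\sigma_i(t),\nu_t)\,dt,\qquad\mathcal E=\sum_iw_i\mathcal E_i,\qquad\bar L=\sup\mathcal E .$$

**Proposition 3.** *The supremum is attained, and $-U_*/\beta\le\bar L\le2\log c$. For every maximizer $(\sigma,\nu)$, the $\sigma_i$ are Lipschitz with $\sigma_i(0)=0$. For almost every $t$, the measure $\nu_t$ is optimal in $L(\sigma(t),\dot\sigma(t))$ and*
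$$|L(\sigma(t),\dot\sigma(t))-\bar L|\le1.\tag{7}$$

*Proof. Existence.* For a continuous $u:[0,1]\to(0,\infty)$, let
$$J_i(\sigma_i,\nu;u)=\int u\,d\sigma_i+\iint g_i(\sigma_i(t),y,u(t))\,\nu_t(dy)\,dt .$$
This is continuous in $(\sigma_i,\nu)$, because $g_i$ is uniformly continuous on the relevant range and $\sigma_i$ is continuous almost everywhere. We claim that
$$\mathcal E_i=\inf_uJ_i.\tag{8}$$
Clearly $\mathcal E_i\le J_i$. Conversely, choose a Borel $u$ with values in $[1/n,n]$ that is optimal up to $1/n$ in this range for almost every $t$. Set it equal to $1/n$ on a null set carrying the singular part of $d\sigma_i$. By (5), $J_i\le\mathcal E_i+2/n+\log\coth(n/2)$. Approximating $u$ by continuous functions into $[1/n,n]$, almost everywhere for $dt+d\sigma_i$, proves (8).

Hence $\mathcal E$ is upper semicontinuous and has a maximizer. Selecting $\nu_t$ from a countable dense family shows that $\sup_\nu\mathcal E(\sigma,\nu)=\int L(\sigma,\dot\sigma)\,dt$ for every $\sigma$. This gives the optimality of $\nu_t$ and, by Lemma 2(a), the bound $\bar L\le2\log c$. For the lower bound, let $(s^*,y^*)$ realize $U_*$, and take $\sigma=s^*$ on $[0,1)$ and $\nu_t=\delta_{y^*}$.

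*Regularity.* Join $0$ to $(1,\dots,1)$ in $[0,1]^{N+1}$ along the graph of a maximizing $\sigma$, filling its jumps with segments. Parametrize this curve as $(t(\rho),s(\rho))$ with $t'+\sum_is_i'=1$. Any bounded $\tau\ge0$ with $\bar\tau=\int\tau\,d\rho>0$ defines a new clock $\bar\tau^{-1}\int_0^\rho\tau$, and thus new warpings. Changing variables in their value gives
$$\bar L\ge\frac1{\bar\tau}\int_{\tau>0}\tau\,L(s,\bar\tau s'/\tau)\,d\rho,\tag{9}$$
with equality for $\tau=t'$.

Let $O=\{t'=0\}$ and take $\tau=t'+\eta\mathbf 1_O$ with $\eta>0$ small. Outside $O$ the speeds do not decrease. On $O$ some speed is at least $1/(N\eta)$. By Lemma 2(a,c), the right side of (9) is at least
$$\frac{\bar L+\eta|O|\big(\min_iw_i\cdot\log\frac1{N\eta}-C\big)}{1+\eta|O|}.$$
This exceeds $\bar L$ for small $\eta$ unless $|O|=0$. Therefore each $d\sigma_i$ is absolutely continuous.

Now take a Borel set $I\subset[0,1]$ and $\tau=t'(1+\eta\mathbf 1_I(t))$, with $\eta$ of either sign. Speeds are multiplied by $1+\eta|I|$ outside $I$ and by $(1+\eta|I|)/(1+\eta)$ on $I$. By Lemma 2(a), inequality (9) yields
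$$0\ge\eta\int_I\big(L(\sigma,\dot\sigma)-\bar L\big)\,dt-|\eta||I|+O(\eta^2).$$
This proves (7). Lemma 2(c) then bounds $\dot\sigma_i$. ∎

**Theorem 4.** *We have $\min F_T=-\beta T\bar L+o(T)$. If $(\mathbf y^T)$ is a barycenter sequence, every limit point $\nu$ of $\nu^{\mathbf y^T}$ belongs to a maximizer $(\sigma,\nu)$ of $\mathcal E$.*

*Proof. Upper bound on $Z_i$.* Suppose that $\nu^{\mathbf y^T}\to\nu$ along a subsequence, for arbitrary series $\mathbf y^T$. Fix a continuous $u>0$ and put $u_j=u(j/T)$.

Consider all ways of filling row $j$ given $b_{j-1}=b$, and multiply their weights by $e^{-u_j(b_j-b)}$. The total is at most $\exp(g_i(b/T,y_j,u_j)+o(1))$, uniformly in $b$, $j$ and $y_j$. Indeed, for advances of at most $R$ columns, uniform continuity lets us replace the input by $x_i(b/T)$ and apply (1). Longer advances contribute $O(e^{-R\min u})$, while $e^{g_i}\ge e^{-C}$.

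Associate with $A$ the warping $d\sigma^A=T^{-1}\sum_j(b_j-b_{j-1})\delta_{j/T}$. Uniformly in $A$,
$$TJ_i(\sigma^A,\nu^{\mathbf y^T};u)=\sum_j\big[u_j(b_j-b_{j-1})+g_i(b_{j-1}/T,y_j,u_j)\big]+o(T).$$
Summing over the rows from last to first, we obtain
$$\sum_Ae^{-TJ_i(\sigma^A,\nu^{\mathbf y^T};u)}\prod_{(k,j)\in A}e^{-h_i(k/T,y_j)}\le e^{o(T)}.\tag{10}$$

Let $E>\max_{\sigma_i}\mathcal E_i(\sigma_i,\nu)$. By (8), each $\sigma_i$ admits a function $u$ such that $J_i(\cdot,\cdot;u)<E$ near $(\sigma_i,\nu)$. Finitely many of these neighborhoods cover all warpings, so (10) gives $Z_i\le e^{TE+o(T)}$. Thus
$$\limsup\frac{-F_T(\mathbf y^T)}{\beta T}\le\max_\sigma\mathcal E(\sigma,\nu)\le\bar L.\tag{11}$$

*Construction.* Take a maximizing $\sigma$, with Lipschitz constant $M$, and an integer $Q$. Set $s^l=\sigma(l/Q)$ and $v^l=Q(s^l-s^{l-1})$, and let $\nu^l$ be optimal in $L(s^l,v^l)$. Split rows $2,\dots,T$ into $Q$ consecutive blocks of size $T/Q+O(1)$. Fill block $l$ with frames whose empirical law tends to $\nu^l$, and include among them the $N$ frames $x_i(s_i^l)$. The first frame is arbitrary.

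In $Z_i$, keep only the alignments with $b_1=1$ that finish block $l$ at column $1+\lfloor(T-1)s^l_i\rfloor$. Replace the input by $x_i(s_i^l)$ throughout block $l$. This changes the logarithm of each weight by at most $2T\omega(M/Q+2/T)$, where $\omega$ is a modulus of continuity of the $h_i$.

The sum now factorizes into coefficients of (1). Each block has $\max_j\kappa_j=1$, so the infimum in Lemma 1 runs over $z\in(0,1)$ and is the one that defines $\ell_i$. By continuity of $\ell_i$,
$$\liminf\frac{-\min F_T}{\beta T}\ge\frac1Q\sum_{l=1}^QL(s^l,v^l)-2\omega(2M/Q).$$
As $Q\to\infty$, the right side tends to $\bar L$ by dominated convergence. Together with (11), this proves both claims. ∎

## 4 Spatio-temporal barycenters

### 4.1 Debiased unbalanced OT as a frame cost

Our setting covers the squared Euclidean cost, with $\mathcal Y$ any compact convex set containing the inputs. We check that it also covers STA.

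Let $\mathbf K$ be a positive semi-definite $p\times p$ Gibbs kernel and let $\varepsilon,\gamma>0$. For $x,y\in\mathbb R^p_+$, put
$$B(x,y)=\frac12\inf_{f,g>0}\Big[\gamma\langle x,f^{-\varepsilon/\gamma}\rangle+\gamma\langle y,g^{-\varepsilon/\gamma}\rangle+\varepsilon\langle f,\mathbf Kg\rangle\Big],\qquad|y|_B=B(y,y)^{1/2}.$$
By the dual formula for unbalanced transport, the STA cost is
$$\widetilde{\mathrm{UOT}}(x,y)=|x|_B^2+|y|_B^2-2B(x,y),$$
and it is nonnegative (Janati et al., 2020, 2022). Let $\theta=\gamma/(2\gamma+\varepsilon)$. We use a scaling law in the mass, of the kind studied by Lacombe (2022).

**Lemma 5.** *The cost $\widetilde{\mathrm{UOT}}$ is continuous. For $R\ge2\max_{i,s}|x_i(s)|_B$, all STA barycenters take values in the compact set $\mathcal Y=\{|y|_B\le R\}$.*

*Suppose moreover that $x_i(s)=m_i(s)^{1/\theta}\mu$ with $|\mu|_B=1$. Then $\pi(y)=B(\mu,y)$ maps STA barycenter sequences to barycenter sequences of the scalar signals $m_i$, for the squared Euclidean cost on $[0,R]$.*

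*Proof.* The function $B$ is finite, concave and upper semicontinuous on an orthant, hence continuous (Rockafellar, 1970, Theorem 10.2). If $y_l>0$, then $2B(y,y)\ge\min(\gamma y_l,\varepsilon\mathbf K_{ll})>0$. Multiplying $f$ by $\lambda^{(1-\theta)\gamma/\varepsilon}$ and $g$ by $\lambda^{-\theta\gamma/\varepsilon}$ shows that $B(\lambda x,y)=\lambda^\theta B(x,y)$. Hence $\mathcal Y$ is compact.

Nonnegativity of $\widetilde{\mathrm{UOT}}(\lambda x,y)$ for all $\lambda>0$ gives $B(x,y)\le|x|_B|y|_B$. A frame outside $\mathcal Y$ therefore costs strictly more than the frame $0$ against every input frame. Finally,
$$\widetilde{\mathrm{UOT}}(m^{1/\theta}\mu,y)=(m-\pi(y))^2+\big(|y|_B^2-\pi(y)^2\big).$$
The last term is nonnegative and vanishes on multiples of $\mu$. So $\pi$ does not increase the loss, and the two problems have the same minimum. ∎

### 4.2 Freezing and copying

In this subsection the cost and the inputs are arbitrary, and $(\mathbf y^T)$ is any barycenter sequence.

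**Theorem 6 (Freezing).** *All but $o(T)$ frames $y_j^T$ satisfy*
$$U(y_j^T)<U_*+3.1\,\beta\qquad\text{or}\qquad\min_{i,s}\Delta(x_i(s),y^T_j)<\beta\log3 .$$
*Moreover,*
$$\limsup_{T\to\infty}\frac1T\sum_{j=1}^T\exp\frac{U(y_j^T)-U_*}\beta\le4e^2<30 .$$

*Proof.* By Theorem 4, we may work along a subsequence whose limit $\nu$ belongs to a maximizer $(\sigma,\nu)$. For almost every $t$, take $z$ optimal in (4) at $(\sigma(t),\dot\sigma(t))$, and write $h_i=h_i(\sigma_i(t),y)$. Lemma 2 and Proposition 3 give, for $\nu_t$-almost every $y$,
$$G_z(\sigma(t),y)\ge L(\sigma(t),\dot\sigma(t))-1\ge\bar L-2\ge-U_*/\beta-2 .$$
Equivalently,
$$\exp\Big(\sum_iw_ih_i-\frac{U_*}\beta\Big)\le e^2\prod_i\Big(\frac{1+z_i}{1-z_ie^{-h_i}}\Big)^{w_i}.\tag{12}$$

If all $h_i\ge\log3$, the right side is at most $3e^2<e^{3.1}$. Since $U(y)\le\beta\sum_iw_ih_i$, the closed set of frames violating both alternatives is $\nu$-null. The portmanteau theorem gives the first claim.

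In general, the arithmetic–geometric mean inequality bounds the right side of (12) by $2e^2\sum_iw_i(1+q(h_i,z_i))$. We have $\int q(h_i,z_i)\,d\nu_t=\dot\sigma_i$ and $\int\dot\sigma_i\,dt=1$. Hence
$$\iint\exp\Big(\sum_iw_ih_i(\sigma_i(t),y)-\frac{U_*}\beta\Big)\nu_t(dy)\,dt\le4e^2,\tag{13}$$
which implies the second claim. ∎

We now show that the second alternative always occurs, and for every input. The part of input $i$ that is not reproduced within cost $\beta r$ is
$$S_i^T(r)=\{s\in[0,1]:\ \Delta(x_i(s),y_j^T)\ge\beta r\text{ for all }j\}.$$
The excess disagreement of its frame at time $s$ with the other inputs is
$$V_i(s)=\min\Big\{\sum_kw_k\Delta(x_k(s_k),y):\ y\in\mathcal Y,\ (s_k)_k\in[0,1]^N,\ s_i=s\Big\}-U_*\ge0 .$$

**Theorem 7 (Copying).** *For every $i$ and every $r>0$,*
$$\limsup_T|S_i^T(r)|\le\frac12\coth\frac r2=\frac12+\frac1{e^r-1},\qquad\limsup_T\int_{S^T_i(r)}e^{V_i(s)/\beta}\,ds\le2e^2\coth\frac r2 .$$
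*The proportion of frames with $\min_s\Delta(x_i(s),y^T_j)<\beta\log3$ has lower limit at least $\frac12e^{-2(C+3)/w_i}$.*

*Proof.* Take a subsequence and $(\sigma,\nu)$ as before. Let $S$ be the set of $s$ such that $h_i(s,\cdot)\ge r$ on the support of $\int\nu_t\,dt$. If $s\notin S$, the open set $\{h_i(s,\cdot)<r\}$ has positive limiting mass, so $s\notin S_i^T(r)$ for large $T$. By Fatou's lemma, it suffices to bound integrals over $S$.

When $\sigma_i(t)\in S$, Lemma 2(b) and (3) give $\dot\sigma_i(t)\le\frac12\coth\frac r2$. For bounded $\varphi\ge0$, therefore,
$$\int_S\varphi\,ds=\int_0^1(\mathbf 1_S\varphi)(\sigma_i)\,\dot\sigma_i\,dt\le\frac12\coth\frac r2\int_0^1\varphi(\sigma_i(t))\,dt .$$
The choice $\varphi=1$ gives the first bound. The choice $\varphi=e^{V_i/\beta}$, with (13), gives the second.

Since $L\le\bar L+1<3$ almost everywhere, Lemma 2(c) gives $1-z_i\ge\eta:=e^{-(C+3)/w_i}$. Thus $q(h_i,z_i)\le1/\eta$ always, and $q(h_i,z_i)\le1-\eta/2$ when $h_i\ge\log3$. For the open set $O=\{y:\min_sh_i(s,y)<\log3\}$, we obtain
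$$\dot\sigma_i(t)\le1-\eta/2+\nu_t(O)/\eta .$$
Integration gives $\int\nu_t(O)\,dt\ge\eta^2/2$, and the portmanteau theorem concludes. ∎

If $V_i>0$ almost everywhere, the second bound shows that the copied part of input $i$ approaches full measure as $\beta\to0$.

**Remark (the radius is optimal).** Let $0<r<\log3$. Take two still inputs of equal weight and $\mathcal Y=\{x_1,x_2,o\}$, with $\Delta(x_i,o)=\beta r$ and a large symmetric cost between $x_1$ and $x_2$. For $z_1=z_2=\zeta(r)<1$, the function $G_z$ is maximal at $o$, so $\bar L\le-2\log\zeta(r)$ by (4). By (2), the constant series $o$ is a barycenter sequence. For this sequence $S_i^T(r)=[0,1]$.

### 4.3 Flickering

We now take $N=2$, equal weights, the squared Euclidean cost and a convex $\mathcal Y$. Projecting onto the segment $[x_1(s_1),x_2(s_2)]$ lowers both costs, so the maximizers of $G_z$ lie on that segment. There,
$$h_{1,2}=\alpha(1\mp\xi)^2,\qquad\xi\in[-1,1],\qquad\alpha=\frac{\|x_1(s_1)-x_2(s_2)\|^2}{4\beta}.$$
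Consequently $\max_yG_z=H(\alpha,z)$ is strictly decreasing in $\alpha$. The minimum in (4) is attained, so $L(s,v)=\mathsf L(\alpha,v_1,v_2)$ is strictly decreasing in $\alpha$ too. By (4), it is also symmetric and concave in $(v_1,v_2)$.

Define
$$R_\alpha(\tau)=\frac{\cosh(2\sqrt{\alpha\tau})-\cosh\tau}{\sinh\tau},\qquad\mathsf R(\alpha)=\sup_{\tau>0}R_\alpha(\tau).$$

**Theorem 8 (Sharp threshold).** *The equation $\mathsf R(\alpha)=\sqrt{1+e^\alpha}$ has a unique root $\alpha_*$ in $(0,2)$, and $0.93<\alpha_*<0.95$.*

*Let $x_{1,2}(s)=f(s)\pm\mathbf a$, where $f$ is continuous, injective and orthogonal to $\mathbf a\ne0$. Put $\alpha=\|\mathbf a\|^2/\beta$. If $\alpha<\alpha_*$, every barycenter sequence converges in measure to $f$. If $\alpha>\alpha_*$, every barycenter sequence flickers.*

*Proof. The root.* The function $\mathsf R$ is finite and convex, hence continuous. The series of $\cosh$ shows that $\mathsf R(\alpha)/\alpha$ is nondecreasing, whereas $\sqrt{1+e^\alpha}/\alpha$ is strictly decreasing on $(0,2)$. So these two functions cross at most once there.

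Letting $\tau\to0$ gives $\mathsf R(0.95)\ge1.9>\sqrt{1+e^{0.95}}$. Next, compare Taylor coefficients, using $4^n/(2n)!\le1/n!$ for $n\ge4$:
$$\cosh\tau+1.87\sinh\tau-\cosh(2\sqrt{0.93\,\tau})\ge\tau\,(0.01-0.08\,\tau+0.24\,\tau^2)>0 .$$
Hence $\mathsf R(0.93)\le1.87<\sqrt{1+e^{0.93}}$.

*The maximizers.* By symmetry and convexity in $u$, the minimum (4) for $\mathsf L(\alpha,1,1)$ is attained at some $z_1=z_2=z=e^{-u}$. Let $(\sigma,\nu)$ maximize $\mathcal E$, and put $\alpha(t)=\alpha+\|f(\sigma_1(t))-f(\sigma_2(t))\|^2/4\beta$. Using this $u$ in both $\ell_i$,
$$\bar L\le u+\iint G_z\,d\nu_t\,dt\le u+\int H(\alpha(t),z)\,dt\le\mathsf L(\alpha,1,1)\le\bar L .$$
The last inequality comes from the identity warpings. Equality therefore holds throughout. It follows that $\sigma_1=\sigma_2$, that $\nu_t$ is carried by the maximizers of $G_z$, and that $u$ attains both infima $\ell_i$. The last fact means $\dot\sigma_i=\int q(h_i,z)\,d\nu_t$.

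On the line $y=f(\sigma_1(t))+\xi\mathbf a$, put $\tau=\alpha\xi^2$. Maximizing $G_z$ amounts to minimizing $P(\tau)=(e^{h_1}-z)(e^{h_2}-z)$ over $\tau\ge0$. Expanding the product gives
$$P(\tau)-P(0)=ze^\alpha(e^{2\tau}-1)\big[e^\alpha/z-1-R_\alpha(\tau)\big].\tag{14}$$
Also, $q(\alpha,z)=1$ exactly when $z=\zeta(\alpha)$, and in that case $e^\alpha/z-1=\sqrt{1+e^\alpha}$.

*The case $\alpha<\alpha_*$.* Here $\zeta(\alpha)<1$, and by (14) the midpoint is the only maximizer of $G_z$ for $z=\zeta(\alpha)$. This $z$ and the Dirac mass at the midpoint form a saddle point, so we may take $z=\zeta(\alpha)$ above. Then $\nu_t=\delta_{f(\sigma_1(t))}$ and $\dot\sigma_1=1$. By Theorem 4, the only possible limit is $\nu_t=\delta_{f(t)}$.

*The case $\alpha>\alpha_*$.* Suppose that a subsequence converges in measure. Then some maximizer has $\nu_t$ a Dirac mass almost everywhere. Since $q$ is strictly decreasing in $h$, the equality $\dot\sigma_1=\dot\sigma_2$ places this mass at the midpoint. Integrating the speed gives $q(\alpha,z)=1$. Thus $\zeta(\alpha)=z<1$, so $\alpha<\log3$. Now (14) gives $\mathsf R(\alpha)\le\sqrt{1+e^\alpha}$, which forces $\alpha\le\alpha_*$, a contradiction. ∎

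Flickering does not require an exact shift. For $m\in[0,1]$ and $|d|\le\min(m,1-m)$, write
$$\alpha(m,d)=\|x_1(m+d)-x_2(m-d)\|^2/4\beta,\qquad\alpha_0=\min\alpha(m,d).$$

**Theorem 9.** *Suppose that $\alpha_0>0$ and that each $\alpha(m,\cdot)$ is strictly convex, with minimizer $\phi(m)$. If the total variation of $\phi$ satisfies*
$$\operatorname{Var}\phi+\tfrac12\coth(\alpha_0/2)\le1,$$
*then every barycenter sequence flickers.*

*Proof.* By uniqueness of the minimizer, $\phi$ is continuous. For a maximizer $(\sigma,\nu)$, set $m=(\sigma_1+\sigma_2)/2$, $d=(\sigma_1-\sigma_2)/2$ and $\psi=\phi\circ m$. Both $d$ and $\psi$ vanish at $0$ and $1$.

Let $(t_0,t_1)$ be a component of $\{d>\psi\}$. Suppose that on some compact subinterval, the maximum of $d$ exceeds both endpoint values. Truncate $d$ there slightly below that maximum. The result $\tilde d$ satisfies $\psi\le\tilde d\le d$ on the subinterval, and $|\dot{\tilde d}|\le|\dot d|$. Hence $m\pm\tilde d$ are warpings.

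The function $\mathsf L(\alpha,\dot m+\dot d,\dot m-\dot d)$ is even and concave in $\dot d$, and strictly decreasing in $\alpha$. The truncation therefore strictly increases $\int L$, which is impossible.

So $d$ is first nonincreasing and then nondecreasing on $[t_0,t_1]$. If $t_2$ is a point where it is minimal, then
$$\operatorname{Var}_{[t_0,t_1]}d=d(t_0)+d(t_1)-2d(t_2)\le\psi(t_0)+\psi(t_1)-2\psi(t_2)\le\operatorname{Var}_{[t_0,t_1]}\psi .$$
Components of $\{d<\psi\}$ are treated symmetrically, and $\dot d=\dot\psi$ almost everywhere on $\{d=\psi\}$. Hence $\int|\dot d|\le\operatorname{Var}\psi=\operatorname{Var}\phi$, and
$$\int_0^1\min(\dot\sigma_1,\dot\sigma_2)\,dt=1-\int_0^1|\dot d|\,dt\ge\tfrac12\coth(\alpha_0/2).$$

If $\nu_t$ is a Dirac mass, one of its two costs $h_i$ is at least $\alpha_0$. Lemma 2(b) and (3) then give $\min(\dot\sigma_1,\dot\sigma_2)<\frac12\coth(\alpha_0/2)$. This cannot hold for almost every $t$, and Theorem 4 concludes. ∎

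**Corollary 10.** *Let $\chi>0$ be $C^2$ with $\chi''>0$ and $\min\chi^2>\beta\log3$, and let $m_0>\max\chi$. For all scalar inputs $(m_1,m_2)$ in a $C^2$ neighborhood of $(m_0+\chi,m_0-\chi)$, every barycenter sequence flickers. The same holds for the STA barycenters of $m_1^{1/\theta}\mu$ and $m_2^{1/\theta}\mu$, on any grid and for any spatial pattern $\mu$ with $|\mu|_B=1$.*

*Proof.* For the unperturbed pair, $\alpha(m,d)=(\chi(m+d)+\chi(m-d))^2/4\beta$. This function is even in $d$, with $\partial_d^2\alpha>0$ and $\alpha_0>\log3$. Both inequalities persist under small $C^2$ perturbations.

Extend the signals slightly beyond $[0,1]$. By the implicit function theorem, the critical point of $\alpha(m,\cdot)$ has $C^1$ norm at most $\eta$ as a function of $m$, where $\eta\to0$ with the perturbation. Its projection $\phi$ onto $|d|\le\min(m,1-m)$ has variation at most $3\eta$. Theorem 9 applies for small $\eta$, and Lemma 5 transfers the conclusion to STA. ∎

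## 5 Examples

### 5.1 Two diverging trajectories

Let $x_{1,2}(s)=(s,\pm s)$ in the plane, with equal weights. The expected template is $(s,0)$. Here $U_*=0$, $U(y)\ge\|y\|^2/2$ and $V_i(s)=s^2/2$.

By Theorem 6, only $o(T)$ frames lie in a neighborhood of the segment $\{(s,0):2.5\sqrt\beta\le s\le1\}$. For $s_0>0$, all but an asymptotic fraction $30e^{-s_0^2/2\beta}$ of the frames stay within distance $s_0$ of the origin. By Theorem 7, each input is nevertheless copied within cost $\beta r$ on $[s_0,1]$, outside a set of measure at most $15\coth(r/2)\,e^{-s_0^2/2\beta}$. For small $\beta$, the barycenter is thus an almost still image, interrupted by copies of the two inputs.

### 5.2 A moderate length

Copying can pay off for short series. Take the still inputs $\pm a$ with equal weights and $\kappa=e^{-a^2/\beta}=1/8$. For the constant series $0$, the first bound of Lemma 1 at $z=2$ gives $Z_i\le\frac23(2\kappa)^T$.

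Now replace two frames by $a$ and $-a$. By (1),
$$Z_i\ge\kappa^{T+2}\sum_{n<T}[z^n]\frac{(1+z)^{T-1}}{(1-\kappa z)^{T-2}}\ge\frac5{14}\,\kappa^{T+2}\,2^{T-1}\Big(\frac87\Big)^{T-2}.$$
The last step is Markov's inequality, since the normalized coefficients have mean at most $9T/14$. The series with two spikes has a strictly smaller loss than the frame-by-frame mean for every $T\ge44$.

### 5.3 Debiasing in time

One may hope that the divergence of Blondel et al. (2021) at least averages still signals into a still signal. It does so at no temperature.

**Proposition 11.** *Let the inputs be still points of $\mathbb R^p$, not all equal, with the squared Euclidean cost. For every $\beta>0$ and all large $T$, no constant series is a local minimizer of $F_T(\mathbf y)-\frac12\mathrm{sdtw}_\beta(\mathbf y,\mathbf y)$.*

*Proof.* Rescale so that $\beta=1$. Let $\mathbb E_h$ denote expectation over alignments weighted by $e^{-h|A|}$, and let $n_j$ be the number of cells in row $j$. Start from the constant series $y$, put $h_i=\|y-x_i\|^2$, and move frame $j$ by $\pm\eta$ along a unit vector.

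By Jensen's inequality, the change in $F_T$, averaged over the two signs, is at most $\eta^2\sum_iw_i\mathbb E_{h_i}n_j$. In the self term, the cells that acquire a cost $\eta^2$ are those of row $j$ and column $j$, except $(j,j)$. That term therefore changes by
$$-\eta^2\big(\mathbb E_0n_j-D_jD_{T+1-j}/D_T\big)+O(\eta^4).$$
Summing over $j$, the coefficient of $\eta^2$ is at most
$$\sum_iw_i\,\mathbb E_{h_i}|A|-\mathbb E_0|A|+O(\sqrt T).$$

The functions in (2) are convex in $h$, so their derivatives converge: $\mathbb E_h|A|/T\to1+(1+e^h)^{-1/2}$. Moreover, $\mathbb E_h|A|$ is nonincreasing in $h$, and some $h_i$ is at least a quarter of the squared diameter of the inputs. The coefficient is thus negative for large $T$, uniformly in $y$. Hence one of the moves lowers the loss for all small $\eta$. ∎

## 6 Conclusion

At a high sampling rate, a Soft-DTW barycenter chooses a distribution of frames at each instant, and this distribution need not be a point. Its frames concentrate where the inputs agree best, while the others copy individual inputs. For STA templates, this means that a group average can contain near-verbatim frames of every subject.

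Our limit theorems concern a fixed $\beta$ and series within $o(T)$ of the global minimum. They give no rate in $T$. A local method, such as the alternating scheme of Janati et al. (2022), may return a more regular template. If its outputs violate Theorem 6 or 7, they are suboptimal by an amount proportional to $T$ along a subsequence. Flickering is proved here for two equally weighted inputs, and characterizing it in general remains open.
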